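\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbf R}
\newcommand{\C}{\mathbf C}
\newcommand{\E}{\mathbf E}
\newcommand{\bp}{\mathbf P}
\newcommand{\ii}{\mathrm i}
\newcommand{\jb}[1]{\langle #1\rangle}
\begin{document}
\title{The Optimal H\"older Exponent for the Risk-neutral Limit of Nonzero-sum Stochastic Differential Games with Unbounded Drift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamad\`ene and Mu proved that risk-sensitive nonzero-sum games with a drift of linear growth have Nash equilibria. We study how the equilibrium costs behave as the risk parameter $\theta$ tends to $0$. In their setting, suppose that the diffusion matrix has norm at most one, that the pointwise game has a unique equilibrium, and that its Hamiltonians are Lipschitz at the risk-neutral solution with constant at most $(K+o(1))|x|$. Put
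\[
\tau_*=\frac{\arctan\sqrt2}{\sqrt2}+\frac{\ln3}{2}=1.2248\ldots
\]
If the horizon satisfies $KT<\tau_*$, the costs converge at rate $|\theta|$. If $KT>\tau_*$, the error is at most $|\theta|^{\kappa-o(1)}$, where $\kappa=e^{-2\sqrt2(KT-\tau_*)}$. For every such $K$ and $T$ we construct a game with a two-dimensional state, bounded costs and a unique equilibrium for each small $\theta$, in which the error equals $|\theta|^{\kappa+o(1)}$. Hence the critical horizon and the exponent are both optimal.
\end{abstract}

\noindent\textbf{Keywords:} risk-sensitive games; Nash equilibrium; risk-neutral limit; systems of backward stochastic differential equations; optimal rate.

\medskip
\noindent\textbf{AMS subject classification:} 91A15; 49N70; 60H10; 35K40.

\section{Introduction}

Two players use controls $u$ and $v$ to steer a diffusion
\[
dx_t=f(t,x_t,u_t,v_t)\,dt+\sigma(t,x_t)\,dB_t,\qquad t\le T.
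\]
Player $j$ pays $G^j=\int_0^Th_j(t,x_t,u_t,v_t)dt+g^j(x_T)$ and minimizes the certainty equivalent $\varrho^j_\theta=\theta^{-1}\ln\E[e^{\theta G^j}]$. El Karoui and Hamad\`ene \cite{EH} obtained a Nash equilibrium for bounded $f$. Hamad\`ene and Mu \cite{HM} extended this to drifts of linear growth and subquadratic costs, and they treated the case $\theta=0$ in \cite{HM0}.

The parameter $\theta$ is interpreted in \cite{HM} through the mean--variance expansion
\begin{equation}\label{mv}
\varrho^j_\theta(u,v)=\E[G^j]+\tfrac\theta2\operatorname{Var}(G^j)+O(\theta^2).
\end{equation}
Under the hypotheses of that paper, $G^j$ has exponential moments bounded uniformly in the controls, so \eqref{mv} is uniform too. The value of a control problem therefore moves by $O(\theta)$. It is natural to ask whether the existence theorem can be strengthened in the same way: are the equilibrium costs within $O(\theta)$ of the risk-neutral ones, at least when equilibria are unique and the Hamiltonians are Lipschitz?

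We show that the answer is no, and we find the exact loss. With a drift of linear growth, the Lipschitz constant of the Hamiltonians must be allowed to grow linearly in the state. Let $K$ be its slope, with the state scaled so that $\|\sigma\|\le1$, and set
\begin{equation}\label{kappa}
\kappa(\tau)=\exp\big(-2\sqrt2\,(\tau-\tau_*)^+\big),\qquad \tau_*=\frac{\arctan\sqrt2}{\sqrt2}+\frac{\ln3}2 .
\end{equation}
Under Assumptions (A1)--(A4) below, which include uniqueness of the pointwise equilibrium, Theorem \ref{upper} gives the rate $|\theta|$ if $KT<\tau_*$ and the rate $|\theta|^{\kappa(KT)-o(1)}$ otherwise. Our main result, Theorem \ref{lower}, provides for each $KT>\tau_*$ a game in state dimension two which attains this exponent. Its costs are bounded, uniformly Lipschitz in the actions and uniformly convex in each player's own action. The drift is its only unbounded coefficient. We do not decide whether the exponent is also attained in dimension one.

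The mechanism is the following. In the system of backward stochastic differential equations (BSDEs) solved in \cite{HM}, the growth of the $j$th generator involves $Z^j$ alone. Each component can thus be estimated by a change of measure and Haussmann's lemma \cite{Ha}. The equation for the \emph{difference} of two solutions is fully coupled, and the corresponding stochastic exponential is matrix-valued. Such exponentials need not be integrable. For example, the exponential of $\ii\int B\,dB$ has modulus $\exp(\frac12\int B^2dt)$. A perturbation which rotates between the two players is amplified far from the origin until it saturates, and $\kappa$ measures how much of it is felt at the starting point.

Several stability results are known for quadratic BSDE systems. Kramkov and Pulido \cite{KP} obtain analytic expansions for small data, and Harter and Richou \cite{HR} obtain estimates under BMO bounds. Fan, Hu and Tang \cite{FHT} prove a convergence theorem for unbounded terminal values, and Wang \cite{W} proves generic stability for a game with quadratic control costs. Matrix exponentials of BMO martingales are studied by Jackson \cite{J}. Closer to our setting, the estimates for a random Lipschitz constant $L$ in \cite{EKH} use weights at least as large as $\exp(\int L^2dt)$. For $L=K|B|$ these are integrable only if $KT<\pi/(2\sqrt2)=1.11\ldots$ Convergence on arbitrary horizons can be obtained by iterating short-time estimates, as in Bahlali, Essaky and Hassani \cite{BEH}. We know of no earlier optimal rate in this regime, nor of an earlier example showing the loss of the rate $|\theta|$ in it.

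Some of our ideas come from other subjects. The competition between growth and saturation is that of reaction--diffusion fronts, as analysed by Freidlin \cite{F} and by Evans and Souganidis \cite{ES}. Rotating phases, which separate complex equations from real ones, go back to Meshkov \cite{M}. Instability through complex characteristics was found in deterministic games by Bressan and Shen \cite{BS}. H\"older exponents which decay exponentially in time are familiar from log-Lipschitz flows \cite{BC}.

Section 2 describes the game and the assumptions. Section 3 relates equilibria to BSDEs and proves the upper bound. Section 4 constructs the game which attains it.

\section{Statement of the risk-sensitive game}

Let $B$ be an $m$-dimensional Brownian motion on $(\Omega,\mathcal F,\bp)$, with augmented filtration $(\mathcal F_t)_{t\le T}$. We write $|\cdot|$ for the Euclidean norm of a vector or a matrix, $\|\cdot\|$ for the operator norm, $\jb x=(1+|x|^2)^{1/2}$, and $\|\cdot\|_p$ for the norm of $L^p(\bp)$. We also put $\|Z\|_{\mathcal H^p}=\|(\int_0^T|Z_t|^2dt)^{1/2}\|_p$. Positive constants $c,C$ may change from line to line. The action sets $U_1,U_2$ are compact metric spaces, and all coefficients are Borel.

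\medskip
\noindent\textbf{Assumption (A1).} The matrix $\sigma(t,x)$ is uniformly Lipschitz in $x$, has a bounded inverse, and satisfies $\|\sigma\|\le1$.

\medskip
\noindent\textbf{Assumption (A2).} The functions $f,h_1,h_2$ are continuous in $(u,v)$. Moreover $|f|\le C\jb x$ and $|h_j|+|g^j|\le C\jb x^\gamma$ for some $\gamma\in(1,2)$.

\medskip
These are the assumptions of \cite{HM}, after a choice of unit for the state. Let $X$ solve $dX_t=\sigma(t,X_t)dB_t$ with $X_0=x_0$. Admissible controls are progressively measurable processes with values in $U_1$ and $U_2$. As in \cite{HM}, the stochastic exponential of $\int\sigma^{-1}f(t,X_t,u_t,v_t)dB_t$ defines a probability $\bp^{u,v}$, under which $B^{u,v}=B-\int\sigma^{-1}f\,dt$ is a Brownian motion. Set
\[
G^j_t=g^j(X_T)+\int_t^Th_j(s,X_s,u_s,v_s)ds,\qquad
\varrho^j_\theta(u,v)=\frac1\theta\ln\E^{u,v}\big[e^{\theta G^j_0}\big],
\]
and $\varrho^j_0(u,v)=\E^{u,v}[G^j_0]$. A pair $(u,v)$ is a \emph{$\theta$-equilibrium} if
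\[
\varrho^1_\theta(u,v)\le\varrho^1_\theta(\hat u,v)\quad\text{and}\quad\varrho^2_\theta(u,v)\le\varrho^2_\theta(u,\hat v)
\]
for all admissible $\hat u,\hat v$. We denote its pair of costs by $\varrho_\theta\in\R^2$. Controls which agree $dt\otimes d\bp$-a.e.\ are identified.

For $z=(z^1,z^2)\in\R^{2m}$, the Hamiltonians are
\[
H_j(t,x,z^j,u,v)=z^j\sigma^{-1}(t,x)f(t,x,u,v)+h_j(t,x,u,v).
\]

\noindent\textbf{Assumption (A3).} For each $(t,x,z)$, the game on $U_1\times U_2$ with costs $H_1,H_2$ has exactly one pure Nash equilibrium $(u^*,v^*)(t,x,z)$. Its pair of costs is denoted by $H^*(t,x,z)\in\R^2$.

\medskip
The map $(u^*,v^*)$ is Borel, since its graph is Borel, and it is continuous in $z$ by compactness. So (A3) implies the generalized Isaacs condition and the continuity condition under which \cite{HM,HM0} prove existence.

Lemma \ref{link} below attaches to each $\theta$-equilibrium a solution $(Y^\theta,Z^\theta)$ of a BSDE. Our last assumption involves only $\theta=0$. Fix $K>0$.

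\medskip
\noindent\textbf{Assumption (A4).} There are a $0$-equilibrium and a locally bounded Borel function $L\ge0$ such that
\begin{equation}\label{slope}
\limsup_{|x|\to\infty}L(x)/|x|\le K
\end{equation}
and, $dt\otimes d\bp$-a.e.,
\[
|H^*(t,X_t,z)-H^*(t,X_t,Z^0_t)|\le L(X_t)\,|z-Z^0_t|\qquad\text{for all }z\in\R^{2m}.
\]

\begin{remark}
The last inequality holds if $H^*(t,x,\cdot)$ is $L(x)$-Lipschitz. Alternatively, let $f^*$ and $h^*$ denote $\sigma^{-1}f$ and $(h_1,h_2)$ evaluated at $(u^*,v^*)$. Then it is enough that
\[
\sup_z|f^*|+\operatorname{Lip}_z(h^*)+|Z^0_t|\operatorname{Lip}_z(f^*)\le L(X_t).
\]
The first term already grows linearly when the drift does.
\end{remark}

\section{The risk-neutral limit and BSDEs}

We begin with a standard energy estimate; compare \cite[Lemma 3.1]{BDHPS}.

\begin{lemma}\label{energy}
Suppose that $-d\mathcal Y=\Gamma dt-\mathcal ZdB$ and $\mathcal Y_t\cdot\Gamma_t\le|\mathcal Y_t|(\Lambda|\mathcal Z_t|+r_t)$, where the random variable $\Lambda$ and the process $r$ are nonnegative. Let $\mathcal Y^*=\sup_t|\mathcal Y_t|$. Then, for $p\ge2$,
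\[
\|\mathcal Z\|_{\mathcal H^p}\le C_{p,T}\Big\|(1+\Lambda)\mathcal Y^*+\int_0^Tr_tdt\Big\|_p .
\]
\end{lemma}

\begin{proof}
Up to a localizing time, It\^o's formula for $|\mathcal Y|^2$ and Young's inequality give
\[
\tfrac12\int|\mathcal Z|^2dt\le(2+2T\Lambda^2)(\mathcal Y^*)^2+\Big(\int r\,dt\Big)^2+2\Big|\int\mathcal Y\cdot\mathcal ZdB\Big|.
\]
By the Burkholder--Davis--Gundy inequality, the $L^{p/2}$ norm of the last term is at most $C\|\mathcal Y^*\|_p\|\mathcal Z\|_{\mathcal H^p}$. Absorb it and remove the localization.
\end{proof}

The next lemma is essentially \cite[Proposition 3.1 and Theorem 3.1]{HM}, together with a converse. Put $\Upsilon_\theta(y)=(e^{\theta y}-1)/\theta$ and $\Upsilon_0(y)=y$. These functions are increasing.

\begin{lemma}\label{link}
Assume (A1)--(A3). Let $|\theta|\le1$ and let $(u,v)$ be admissible.

(i) The system
\begin{equation}\label{bsde}
-dY^j_t=\Big[H_j(t,X_t,Z^j_t,u_t,v_t)+\frac\theta2|Z^j_t|^2\Big]dt-Z^j_tdB_t,\qquad Y^j_T=g^j(X_T),
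\end{equation}
has a solution with $|Y_t|\le C\jb{X_t}^\gamma$ and $\|Z\|_{\mathcal H^p}\le C_p$ for all $p\ge2$. The constants do not depend on $\theta,u,v$. If the costs are bounded, so is $Y$.

(ii) Let $(Y,Z)$ be any solution with $|Y_t|\le C'\jb{X_t}^\gamma$. Then $Y_0=\varrho_\theta(u,v)$. The pair $(u,v)$ is a $\theta$-equilibrium if and only if $(u_t,v_t)=(u^*,v^*)(t,X_t,Z_t)$ a.e.
\end{lemma}

\begin{proof}
(i) By Gronwall's lemma, $\sup_{s\ge t}|X_s|\le C(\jb{X_t}+\sup_{s\ge t}|\int_t^s\sigma dB^{u,v}|)$. Under $\bp^{u,v}$ and given $\mathcal F_t$, the last supremum has Gaussian tails. Since $\gamma<2$,
\begin{equation}\label{expmom}
\E^{u,v}\Big[\exp\big(n\sup_{s\ge t}\jb{X_s}^\gamma\big)\,\Big|\,\mathcal F_t\Big]\le\exp\big(C_n\jb{X_t}^\gamma\big)\qquad(n>0).
\end{equation}
The same holds under $\bp$. Define $Y^j_t$ by $\Upsilon_\theta(Y^j_t)=\E^{u,v}[\Upsilon_\theta(G^j_t)|\mathcal F_t]$. Martingale representation and It\^o's formula give \eqref{bsde}. By Jensen's inequality, $Y^j_t$ lies between its values for $\theta=-1$ and $\theta=1$, so \eqref{expmom} gives the bound on $Y$.

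The pair $\mathcal Y=\Upsilon_\theta(Y^j)$, $\mathcal Z=e^{\theta Y^j}Z^j$ has generator $\mathcal Z\sigma^{-1}f+e^{\theta Y^j}h_j$. Lemma \ref{energy}, \eqref{expmom} and H\"older's inequality now give the bound on $Z$.

(ii) For an admissible $\hat u$, put
\[
\Delta_t=H_1(t,X_t,Z^1_t,\hat u_t,v_t)-H_1(t,X_t,Z^1_t,u_t,v_t),\qquad N_t=Y^1_t+\int_0^th_1(s,X_s,\hat u_s,v_s)ds.
\]
Then $d\Upsilon_\theta(N)=e^{\theta N}(\Delta\,dt+Z^1dB^{\hat u,v})$, and $\sup_t|\Upsilon_\theta(N_t)|$ is $\bp^{\hat u,v}$-integrable by \eqref{expmom}. If $\Delta$ has a constant sign, localization yields
\[
\Upsilon_\theta\big(\varrho^1_\theta(\hat u,v)\big)-\Upsilon_\theta(Y^1_0)=\E^{\hat u,v}\int_0^Te^{\theta N_t}\Delta_t\,dt .
\]
The choice $\hat u=u$ identifies $Y^1_0$. If $u$ minimizes $H_1$ a.e., then $\Delta\ge0$ for every $\hat u$, so $u$ is a best response. Conversely, if $u$ is a best response, take for $\hat u$ a measurable minimizer of $H_1$. Then $\Delta\le0$, and the identity forces $\Delta=0$ a.e. The same argument applies to player 2, and (A3) concludes the proof.
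\end{proof}

Both the upper and the lower bound are governed by one Riccati equation. For $l,q\ge0$, let
\[
\mathcal K(l,q)=q^2+\max_{y\ge q}\big(ly-\tfrac12y^2\big)=q^2+\tfrac12l^2-\tfrac12\big((q-l)^+\big)^2 .
\]
This function is homogeneous of degree two, with $\partial_l\mathcal K\ge l$ and $0\le\partial_q\mathcal K\le2q$. The function $\mathcal R(q)=2\mathcal K(1,q)$ equals $2q^2+1$ for $q\le1$ and $q^2+2q$ for $q\ge1$. Hence
\[
\int_0^\infty\frac{dq}{\mathcal R(q)}=\tau_* .
\]
For $\tau\ge\tau_*$, put $s_1=\int_{1/\sqrt2}^\infty dq/\mathcal R(q)$ and $s_2=s_1+\tau-\tau_*$. Define a continuous nonincreasing function $A_\tau$ on $(0,\tau]$ by
\begin{equation}\label{profile}
A_\tau=1/\sqrt2\ \text{ on }[s_1,s_2],\qquad \dot A_\tau=-\mathcal R(A_\tau)\ \text{ elsewhere}.
\end{equation}
Then $A_\tau(0+)=\infty$ and $A_\tau(\tau)=0$.

\begin{proposition}\label{stab}
Assume (A1), and let $L$ be locally bounded and satisfy \eqref{slope}. If $KT<\tau_*$, put $\kappa'=1$ and $\iota=0$. Otherwise take any $\kappa'\in(0,\kappa(KT))$ and put $\iota=1$. There are Lipschitz functions $\ell:[0,T]\to[\kappa',1]$ and $\alpha:[0,T]\to(0,\infty)$ such that the weights
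\[
W^\varepsilon_t=\varepsilon^{\ell(t)}e^{\alpha(t)|X_t|^2/2},\qquad0<\varepsilon\le1,
\]
have the following property. If a vector-valued process $D$ satisfies
\[
-dD=(F+R)dt-\Xi\,dB,\qquad D_T=0,\qquad|F_t|\le L(X_t)|\Xi_t|,\qquad|D_t|\le C_0\jb{X_t}^2,
\]
then for all large $p$,
\begin{equation}\label{weighted}
\Big\|\sup_t\frac{|D_t|}{W^\varepsilon_t}\Big\|_{2p}+\Big\|\frac{\Xi}{W^\varepsilon}\Big\|_{\mathcal H^p}\le C\Big(\iota+\Big\|\int_0^T\frac{|R_t|}{W^\varepsilon_t}dt\Big\|_{2p}\Big).
\end{equation}
The constant $C$ does not depend on $\varepsilon$. It depends on $(D,\Xi,F,R)$ only through $C_0$, and not even on $C_0$ if $\iota=0$. In particular, $R=0$ implies $D=0$ and $\Xi=0$.
\end{proposition}

\begin{proof}
\emph{Part I: The weight.} If $\iota=0$, let $\tau=\tau_*$. If $\iota=1$, choose $\tau>KT$ with $\kappa(\tau)\ge\kappa'$. Take $K'>K$ and $s_0>0$ with $s_0+K'T<\tau$. Let $I=\{t\in[0,T]:s_0+K't\in[s_1,s_2]\}$, which is a null set if $\iota=0$. Define
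\[
\alpha(t)=K'A_\tau(s_0+K't),\qquad\ell(t)=\exp\big(-2\sqrt2K'\,|I\cap[t,T]|\big).
\]
Then $\kappa(\tau)\le\ell\le1$, and $\alpha$ is bounded and bounded away from zero. The function $\Phi(t,x)=\ell(t)\ln\varepsilon+\alpha(t)|x|^2/2$ satisfies $\partial_t\Phi\le0$ and
\begin{equation}\label{Phi}
-\partial_t\Phi=\mathcal K(K',\alpha)|x|^2-2\sqrt2K'\,1_I(t)\,\Phi .
\end{equation}
Outside $I$, this is the Riccati equation. On $I$ it follows from $\alpha=K'/\sqrt2$, $\mathcal K(K',\alpha)=K'^2$ and $\dot\ell=2\sqrt2K'\ell$.

\smallskip
\emph{Part II: Estimate of $D$.} Write $W=W^\varepsilon=e^{\Phi(t,X)}$ and $Q=(|D|/W)^p$, with $p\ge4$. For fixed $\varepsilon$, the process $Q$ is bounded. Its drift vanishes where $D=0$. Elsewhere put
\[
y=\frac{|\Xi|}{|D|},\qquad\rho=\frac{\Xi^\top D}{|D|^2},\qquad q=\alpha\sigma^\top X,\qquad d=|\rho-q|.
\]
By It\^o's formula, the drift of $Q$ is
\[
pQ\Big[\tfrac12y^2-|\rho|^2-\frac{D\cdot F}{|D|^2}+\frac p2d^2-\partial_t\Phi-\frac\alpha2|\sigma|^2\Big]-pQ\,\frac{D\cdot R}{|D|^2}.
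\]
Since $y\ge|\rho|$, the first three terms in the bracket add up to at least $-\mathcal K(L(X),|\rho|)$. Since $|\rho|\le\alpha|X|+d$,
\[
\mathcal K(L,|\rho|)-\frac p2d^2\le\mathcal K(L,\alpha|X|)+2\alpha|X|d-\frac{p-2}2d^2\le\mathcal K(L,\alpha|X|)+\frac{2\alpha^2|X|^2}{p-2}.
\]
Fix $K''\in(K,K')$. Outside a ball we have $L(x)\le K''|x|$, and
\[
\mathcal K(K',\alpha)-\mathcal K(K'',\alpha)\ge(K'^2-K''^2)/2.
\]
By \eqref{Phi}, for large $p$ the bracket is therefore at least $c|X|^2-C-3K'1_I\Phi^+$.

Where $3K'\Phi^+\le c|X|^2$, this is at least $-C$. Where $3K'\Phi>c|X|^2$, the a priori bound on $D$ gives
\[
Q\Phi\le|D|^pe^{-\Phi}\le C_0^p\jb X^{2p}e^{-c|X|^2/(3K')}\le C .
\]
In all cases the drift of $Q$ is at least $-CQ-C\iota-pQ^{1-1/p}|R|/W$.

Put $\mathcal I=\int_0^T|R|/W\,dt$. As $Q_T=0$ and $Q$ is bounded, localization gives
\[
Q_t\le C\,\E\big[\iota+(\sup_sQ_s)^{1-1/p}\,\mathcal I\,\big|\,\mathcal F_t\big].
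\]
Let $N=\|\sup_t|D_t|/W_t\|_{2p}$, which is finite. Doob's inequality in $L^2$ and H\"older's inequality give $N^p\le C(\iota+N^{p-1}\|\mathcal I\|_{2p})$. Hence $N\le C(\iota+\|\mathcal I\|_{2p})$.

\smallskip
\emph{Part III: Estimate of $\Xi$.} The process $\mathcal Y=D/W$ has integrand $\mathcal Z=\Xi/W-\mathcal Yq^\top$ and generator
\[
\Gamma=(F+R+\Xi q)/W+\big(\partial_t\Phi+\tfrac\alpha2|\sigma|^2-\tfrac12|q|^2\big)\mathcal Y .
\]
Because $\partial_t\Phi\le0$,
\[
\mathcal Y\cdot\Gamma\le|\mathcal Y|\big(C\jb X|\mathcal Z|+C\jb X^2|\mathcal Y|+|R|/W\big).
\]
Lemma \ref{energy}, Part II and H\"older's inequality complete the proof of \eqref{weighted}. If $R=0$, let $\varepsilon\to0$ to obtain the last assertion.
\end{proof}

\begin{theorem}\label{upper}
Assume (A1)--(A4). Then the $0$-equilibrium is unique. For $0<|\theta|\le1$, the costs $\varrho_\theta$ of any $\theta$-equilibrium have the following properties.

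(i) If $KT<\tau_*$, then $|\varrho_\theta-\varrho_0|\le C|\theta|$. If in addition $H^*(t,X_t,\cdot)$ is differentiable at $Z^0_t$ a.e., then $(\varrho_\theta-\varrho_0)/\theta$ converges as $\theta\to0$.

(ii) If $KT\ge\tau_*$, then $|\varrho_\theta-\varrho_0|\le C_{\kappa'}|\theta|^{\kappa'}$ for every $\kappa'<\kappa(KT)$.
\end{theorem}

\begin{proof}
By Lemma \ref{link}, Proposition \ref{stab} applies to $D^\theta=Y^\theta-Y^0$ and $\Xi^\theta=Z^\theta-Z^0$, with
\[
F=H^*(t,X,Z^\theta)-H^*(t,X,Z^0),\qquad R^j=\tfrac\theta2|Z^{\theta,j}|^2,
\]
and with $C_0$ independent of $\theta$. For a second $0$-equilibrium we have $R=0$, which proves uniqueness. For $\theta\ne0$, take $\varepsilon=|\theta|$. Since $W^\varepsilon\ge\varepsilon$, Lemma \ref{link}(i) bounds the right side of \eqref{weighted}. Thus
\begin{equation}\label{first}
|\varrho_\theta-\varrho_0|\le C|\theta|^{\kappa'},\qquad\big\|(Z^\theta-Z^0)/W^{|\theta|}\big\|_{\mathcal H^p}\le C_p\quad(p\ge2).
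\end{equation}

It remains to prove the convergence in (i). In that case $W^{|\theta|}=|\theta|W^1$. Let $M_t$ be the derivative of $H^*(t,X_t,\cdot)$ at $Z^0_t$, so that $\|M_t\|\le L(X_t)$. Write $F=M\Xi^\theta+\mu^\theta|\Xi^\theta|$, with $\mu^\theta=0$ where $\Xi^\theta=0$. Then $|\mu^\theta|\le2L(X)$, and $\mu^\theta\to0$ in measure by \eqref{first}. So $\mu^\theta\to0$ in every $\mathcal H^p$. Put
\[
R^\theta=\mu^\theta|\Xi^\theta|/\theta+\tfrac12\big(|Z^{\theta,j}|^2-|Z^{0,j}|^2\big)_{j=1,2}.
\]
By \eqref{first} and H\"older's inequality, $\int_0^T|R^\theta|/W^1dt\to0$ in every $L^p$. Apply Proposition \ref{stab} to $D^\theta/\theta-D^{\theta'}/\theta'$, with $\varepsilon=1$, $\iota=0$ and $R=R^\theta-R^{\theta'}$. It shows that $D^\theta_0/\theta$ is Cauchy as $\theta\to0$.
\end{proof}

\section{A game which attains the exponent}

\subsection{Parabolic equations with decaying generators}

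In this section $m=2$ and $\sigma$ is the identity. We write $r=\jb x$ and $\Box=\partial_t+\frac12\Delta$. A solution of a parabolic equation means a function which lies in $W^{1,2}_{q,\mathrm{loc}}([0,T]\times\R^2)$ for all $q<\infty$ and satisfies the equation a.e. It\^o's formula holds for such functions \cite[Section 2.10]{K}. Together with Girsanov's theorem, it gives the Feynman--Kac formula and the maximum principle on bounded domains for operators $\Box+a\cdot\nabla+c$ with bounded Borel coefficients.

\begin{lemma}\label{pde}
Let $\Gamma(t,x,y,z)$ be Borel, continuous in $(y,z)$, and possibly vector-valued. Suppose that $|\Gamma|\le\mu r^{-n}$ with $n>0$. Then the equation
\[
\Box V+\Gamma(t,x,V,\nabla V)=0,\qquad V(T,\cdot)=0,
\]
has a solution with $|V|+|\nabla V|\le C_{n,T}\,\mu r^{-n}$. If $\Gamma$ is scalar and also $\Gamma\le\mu'r^{-n'}$ with $\mu',n'>0$, then $V\le C_{n',T}\,\mu'r^{-n'}$.
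\end{lemma}

\begin{proof}
Let $P_s$ be the heat semigroup. Consider the map
\[
V\mapsto\int_t^TP_{s-t}\big[\Gamma(s,\cdot,V,\nabla V)\big]ds
\]
on functions which are bounded and continuous together with their gradients. Since $\jb{x+y}^{-n}\le C\jb x^{-n}\jb y^n$, a bound $|\varphi|\le r^{-n}$ implies $|P_s\varphi|+\sqrt s\,|\nabla P_s\varphi|\le Cr^{-n}$ for $s\le T$. So every image satisfies the stated bounds. The images and their gradients are uniformly H\"older continuous and decay uniformly at infinity. The map is therefore continuous with relatively compact range, and Schauder's theorem gives a fixed point. Its regularity follows from the $L^q$ theory of the heat equation.
\end{proof}

\subsection{Construction of the game}

\begin{theorem}\label{lower}
Let $K,T>0$ with $KT>\tau_*$, and let $\nu\in\R^2$ be a unit vector. There is a game with $m=2$ and $\sigma=\mathrm{Id}$ which satisfies (A1)--(A4) and has the following properties.

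(i) The action sets are compact and convex. The drift is smooth, Lipschitz in $x$ and linear in the actions. All costs are bounded. Each $h_j$ is uniformly Lipschitz in $(u,v)$ and uniformly convex in the action of player $j$.

(ii) For all sufficiently small $|\theta|$ there is exactly one $\theta$-equilibrium.

(iii) As $\theta\to0$,
\[
\varrho_\theta-\varrho_0=\operatorname{sgn}(\theta)\,|\theta|^{\kappa(KT)+o(1)}\,\big(\nu+o(1)\big).
\]
\end{theorem}

\begin{proof}
We may assume $K=1$. Indeed, given a game with slope $1$ and horizon $KT$, replace its data by $\sqrt Kf(Kt,\sqrt Kx,\cdot)$, $Kh_j(Kt,\sqrt Kx,\cdot)$, $g^j(\sqrt Kx)$ and $x_0/\sqrt K$. By Brownian scaling, the new game has the same costs, horizon $T$ and slope $K$. Write $\kappa=\kappa(T)$.

We identify a pair of costs $(y^1,y^2)$ with $y^1+\ii y^2\in\C$, and $z=(z^1,z^2)$ with $z^1+\ii z^2\in\C^2$. The dot product on $\C^2$ is bilinear, and $\mathbf e_1,\mathbf e_2$ is the basis of the state space. The quadratic term in \eqref{bsde} is then $\theta\mathcal Q(Z)$, where
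\[
\mathcal Q(z)=\tfrac12\big(|z^1|^2+\ii|z^2|^2\big).
\]
Steps 1--3 build the game and Step 4 solves it. Step 5 shows that the effect of $\theta$ is, up to a smaller error, a wave $we^{\ii\phi}$ with a fixed phase $\phi$ and a real amplitude $w$. Steps 6 and 7 bound $w$ from below.

\paragraph{\emph{Step 1.}} \emph{A curve and its action.}

Let $A=A_T$ be given by \eqref{profile}. Put $\bar A=A\wedge1$ and $\beta=(1-\bar A^2)^{1/2}$. Then $\beta^2$ is Lipschitz, $\beta(T)=1$, and $\mathcal R(A)=A^2+2\bar AA+\beta^2$. Define $\xi>0$ and $\eta$ on $(0,T]$ by
\[
\dot\xi=(A+\bar A)\xi,\qquad\tfrac12A(s_2)\xi(s_2)^2=1,\qquad\eta=A\xi .
\]
Near $t=0$ we have $A=\coth t-1$, so $\xi=c\sinh t$ and $\eta=ce^{-t}$. Thus $\xi$ and $\eta$ are Lipschitz on $[0,T]$, and $\xi(0)=0$. Set
\[
J(t)=\frac12\int_t^T(\beta^2\xi^2-\eta^2)\,ds .
\]
The derivative $\dot J=\frac12(A^2-\beta^2)\xi^2$ is positive before $s_1$, zero on $[s_1,s_2]$, and negative after $s_2$. Outside $[s_1,s_2]$ it equals the derivative of $\frac12A\xi^2$. The latter function vanishes at $0$ and at $T$, and equals $1$ at $s_2$. It equals $\kappa$ at $s_1$, because $\dot\xi=\sqrt2\,\xi$ on $[s_1,s_2]$. Therefore
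\begin{equation}\label{action}
\dot\xi=\eta+\bar A\xi,\qquad J\le1,\qquad J(0)=1-\kappa .
\end{equation}

\paragraph{\emph{Step 2.}} \emph{A phase and a complex drift.}

Let $x_0=(0,4)$. Choose a smooth $\psi$ with $\psi=0$ on $(-\infty,1]$, $0\le\psi'\le1$, $\psi'=1$ on $[2,6]$ and $\psi'=0$ on $[7,\infty)$. Put
\[
k=\big(\beta(t)^2r^2+r^{3/2}\big)^{1/2},\qquad\phi(t,x)=r^{3/2}+\tfrac32(T-t)+k\,\psi(x_2)+\phi_0 .
\]
The constant $\phi_0\in[0,2\pi)$ is chosen so that $e^{\ii\phi(0,x_0)}=\nu$.

We have $\max(\beta r,r^{3/4})\le k\le\beta r+r^{3/4}$ and $|\partial_tk|\le Cr^{5/4}$. The first and second space derivatives of $k$ are bounded, and $x\cdot\nabla(k\psi)\ge0$. Consequently $r^{3/2}\le\phi\le Cr^{3/2}$, and
\begin{equation}\label{phase}
\nabla\phi=k\psi'(x_2)\mathbf e_2+O(r^{1/2}),\qquad|\nabla\phi|\ge\tfrac32|x|r^{-1/2},\qquad|\partial_t\phi|+|\Delta\phi|\le Cr^{5/4}.
\end{equation}
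For $|x|\le1$ we have $\Box\phi=\frac12\Delta r^{3/2}-\frac32=O(|x|^2)$. Hence $|\Box\phi|\le Cr^{3/4}|\nabla\phi|$ everywhere.

For $x\ne0$, let $\mathbf n=\nabla\phi/|\nabla\phi|$ and $\mathbf n^\perp=(\mathbf n_2,-\mathbf n_1)$. Define
\[
a=\bar A(t)|x|\,\mathbf n^\perp-\frac{\Box\phi}{|\nabla\phi|}\,\mathbf n,\qquad b=a-\ii\nabla\phi,
\]
with $a(t,0)=0$. Since $\bar A^2+\beta^2=1$,
\begin{equation}\label{b}
\Box\phi+a\cdot\nabla\phi=0,\qquad|b|\le L(x):=r+Cr^{3/4}.
\end{equation}
On the strip $2\le x_2\le6$, \eqref{phase} and $k\ge r^{3/4}$ give $\mathbf n=\mathbf e_2+O(r^{-1/4})$. On that strip, therefore,
\begin{equation}\label{strip}
a=\bar A|x|\,\mathbf e_1+O(r^{3/4}),\qquad|\nabla\phi|=\beta|x|+O(r^{3/4}).
\end{equation}

\paragraph{\emph{Step 3.}} \emph{The coefficients of the game.}

We first prescribe the risk-neutral value function $\varpi^0$. Let $\omega:\R\to[0,1]$ be smooth and $2\pi$-periodic, equal to $1$ on $[\pi/6,\pi/3]$, with support in $(0,\pi/2)+2\pi\mathbf Z$. For a small constant $\delta>0$, put
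\[
\varpi^0(t,x)=\delta\int_1^{\phi(t,x)}s^{-2}\omega(s)\big(\sqrt{\cos s}+\ii\sqrt{\sin s}\big)\,ds .
\]
The integrand is smooth. The function $\varpi^0$ is bounded, and \eqref{phase} gives $|\nabla\varpi^0|\le C\delta r^{-2}$ and $|\Box\varpi^0|\le C\delta r^{-1}$. The purpose of this choice is the identity
\begin{equation}\label{source}
\mathcal Q(\nabla\varpi^0)=Se^{\ii\phi},\qquad S=\tfrac12\delta^2\phi^{-4}\omega(\phi)^2|\nabla\phi|^2,\qquad0\le S\le C\delta^2r^{-4}.
\end{equation}

Let $\mathcal P_x$ be the nearest-point projection of $\C$ onto the rectangle $\{|\operatorname{Re}|\le\delta^2r^{-4},\ |\operatorname{Im}|\le\delta r^{-1}\}$. Define $\mathcal G=\mathcal G_1+\ii\mathcal G_2$ by
\[
\mathcal G(t,x,z)=-\Box\varpi^0+e^{\ii\phi}\,\mathcal P_x\big(e^{-\ii\phi}\,b\cdot(z-\nabla\varpi^0)\big).
\]
This function is $L(x)$-Lipschitz in $z$. Moreover $|\mathcal G|\le C\delta r^{-1}\le\frac13$ if $\delta$ is small.

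We now realize $\mathcal G$ as an equilibrium Hamiltonian. Let $U_1=U_2$ be the product of two closed unit discs of $\R^2$, and write $u=(u_1,u_2)$, $v=(v_1,v_2)$. Set
\begin{gather*}
f=-\tfrac r3(u_1+v_2),\qquad g^1+\ii g^2=\varpi^0(T,\cdot),\\
h_1=\tfrac12|u_1|^2+\tfrac12|u_2-v_2|^2+c_1(t,x,v),\qquad h_2=\tfrac12|v_2|^2+\tfrac12|v_1-u_1|^2+c_2(t,x,u),
\end{gather*}
where
\[
c_j(t,x,y)=y_j\cdot(y_1+y_2)-\tfrac12|y_j|^2+\mathcal G_j\big(t,x,3(y_1+\ii y_2)/r\big).
\]
Since $L/r$ is bounded, (A1), (A2) and (i) hold.

Let $\pi_j$ be the projection of $rz^j/3$ onto the unit disc. In the pointwise game, the unique best response of player 1 is $(\pi_1,v_2)$, and that of player 2 is $(u_1,\pi_2)$. So (A3) holds, with $u^*=v^*=(\pi_1,\pi_2)$ and
\[
H^*_j(t,x,z)=\mathcal G_j\big(t,x,3(\pi_1+\ii\pi_2)/r\big)-\big(\tfrac r3z^j-\pi_j\big)\cdot(\pi_1+\pi_2).
\]
In particular $H^*=\mathcal G$ when $\max_j|z^j|\le3/r$. We claim that
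\begin{equation}\label{calm}
|H^*(t,x,z)-H^*(t,x,z')|\le L(x)|z-z'|\qquad\text{for all }z,\text{ if }|z'|\le1/r .
\end{equation}
This is clear if $\max_j|z^j|\le3/r$. Otherwise $r|z-z'|\ge2$, and the left side is at most $\frac23+\frac{2r}3|z-z'|\le r|z-z'|$.

\paragraph{\emph{Step 4.}} \emph{Existence and uniqueness of the equilibrium.}

Consider the system
\begin{equation}\label{nash}
\Box\varpi^\theta+\mathcal G(t,x,\nabla\varpi^\theta)+\theta\mathcal Q(\nabla\varpi^\theta)=0,\qquad\varpi^\theta(T,\cdot)=\varpi^0(T,\cdot).
\end{equation}
For $\theta=0$ it is solved by $\varpi^0$. For $\theta\ne0$, replace the argument of $\mathcal Q$ by its projection onto the ball of radius $1/r$, and apply Lemma \ref{pde} to $\varpi^\theta-\varpi^0$. This gives a bounded solution with $|\nabla\varpi^\theta|\le C(\delta+|\theta|)/r$. For small $\delta$ and $|\theta|$ we get $|\nabla\varpi^\theta|\le1/r$, so the projection is inactive and $\mathcal G=H^*$ along the solution. Put
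\[
Y^\theta_t=\varpi^\theta(t,X_t),\qquad Z^\theta_t=\nabla\varpi^\theta(t,X_t).
\]
By It\^o's formula and Lemma \ref{link}(ii), $(u^*,v^*)(t,X_t,Z^\theta_t)$ is a $\theta$-equilibrium with costs $\varpi^\theta(0,x_0)$. By \eqref{calm}, (A4) holds with $K=1$.

Let $(Y,Z)$ be attached by Lemma \ref{link}(i) to any other $\theta$-equilibrium. Then $Y$ is bounded. Put
\[
D^j=\Upsilon_\theta(Y^j-Y^{\theta,j}),\qquad\Xi^j=e^{\theta(Y^j-Y^{\theta,j})}(Z^j-Z^{\theta,j}).
\]
We have $D_T=0$, and the generator of $D^j$ is
\[
e^{\theta(Y^j-Y^{\theta,j})}\big(H^*_j(t,X,Z)-H^*_j(t,X,Z^\theta)\big)+\theta Z^{\theta,j}\cdot\Xi^j .
\]
By \eqref{calm} its modulus is at most $C\jb X|\Xi|$. Proposition \ref{stab}, used with a larger slope and with $R=0$, gives $Z=Z^\theta$. This proves (ii).

\paragraph{\emph{Step 5.}} \emph{Reduction to a scalar equation.}

Let $[\,\cdot\,]_x$ denote truncation to the interval $[-\delta^2r^{-4},\delta^2r^{-4}]$. For $0<\theta\le1$, we claim that
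\begin{equation}\label{amp}
\Box w-\tfrac12|\nabla\phi|^2w+\big[a\cdot\nabla w+|\nabla\phi|^2w\big]_x+\theta S=0,\qquad w(T,\cdot)=0,
\end{equation}
has a solution $w=w^\theta$ such that
\begin{equation}\label{wbound}
0\le w\le C\delta^2r^{-4},\qquad|\nabla w|\le C\delta^2r^{-2},
\end{equation}
with $C$ independent of $\delta$ and $\theta$. To see this, apply Lemma \ref{pde} to
\[
\Gamma=-\tfrac12|\nabla\phi|^2\min(y^+,C_1\delta^2r^{-4})+\big[a\cdot z+|\nabla\phi|^2y^+\big]_x+\theta S .
\]
We have $\Gamma\le C\delta^2r^{-4}$ regardless of $C_1$, so $w\le C_1\delta^2r^{-4}$ once $C_1$ is large enough. The gradient bound follows from $|\Gamma|\le C\delta^2r^{-2}$. Truncating a number multiplies it by some $\vartheta\in[0,1]$. On $\{w<0\}$ we thus have $\Box w+\vartheta a\cdot\nabla w\le0$. Since $w$ tends to zero at infinity, the maximum principle gives $w\ge0$. The claim follows. For $\theta<0$, the function $w^\theta=-w^{-\theta}$ solves \eqref{amp}.

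For real $w$, direct differentiation gives
\begin{align*}
e^{-\ii\phi}\,\Box(we^{\ii\phi})&=\Box w-\tfrac12|\nabla\phi|^2w+\ii\big(w\,\Box\phi+\nabla\phi\cdot\nabla w\big),\\
e^{-\ii\phi}\,b\cdot\nabla(we^{\ii\phi})&=a\cdot\nabla w+|\nabla\phi|^2w+\ii\big(w\,a\cdot\nabla\phi-\nabla\phi\cdot\nabla w\big).
\end{align*}
By \eqref{b}, the two imaginary parts are opposite. For $w=w^\theta$, \eqref{wbound} bounds them by $C\delta^2r^{-1}$. We now fix $\delta$ so small that this is at most $\delta r^{-1}$ and that Steps 3 and 4 apply. Then $\mathcal P_x$ leaves the imaginary part unchanged. By \eqref{source} and \eqref{amp}, the function $\tilde\varpi=\varpi^0+w^\theta e^{\ii\phi}$ satisfies
\[
\Box\tilde\varpi+\mathcal G(t,x,\nabla\tilde\varpi)+\theta\mathcal Q(\nabla\varpi^0)=0 .
\]

Compare this with \eqref{nash}. The process $D_t=(\varpi^\theta-\tilde\varpi)(t,X_t)$ is bounded uniformly in $\theta$. It satisfies the hypotheses of Proposition \ref{stab} with $R=\theta(\mathcal Q(Z^\theta)-\mathcal Q(Z^0))$. As $|Z^\theta|,|Z^0|\le1$, we have $|R|\le|\theta||Z^\theta-Z^0|$. Take $\varepsilon=\theta^2$. Since $\ell\le1$, we have $W^{\theta^2}\ge|\theta|W^{|\theta|}$, and so
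\[
|R|/W^{\theta^2}\le|Z^\theta-Z^0|/W^{|\theta|}.
\]
By \eqref{first}, the right side of \eqref{weighted} is bounded uniformly in $\theta$. Hence
\begin{equation}\label{second}
\varrho_\theta-\varrho_0=w^\theta(0,x_0)\,\nu+O(|\theta|^{2\kappa'})\qquad\text{for every }\kappa'<\kappa .
\end{equation}

\paragraph{\emph{Step 6.}} \emph{A lower bound near the terminal time.}

Let $\theta=e^{-\lambda^2}$ with $\lambda$ large, and write $w=w^\theta$. Put $T'=T-\lambda^{-2}$ and $\mathbf x(t)=(\lambda\xi(t),4)$, so that $\mathbf x(0)=x_0$. We show that
\begin{equation}\label{seed}
w(T',x)\ge c\,\theta\lambda^{-6}\qquad\text{if }|x-\mathbf x(T')|\le1 .
\end{equation}

Fix such an $x$. For $0\le s\le1$ and $|y|\le R_0:=1+2\pi/\xi(T)$, let a hat denote evaluation at $(T'+s/\lambda^2,\,x+y/\lambda)$. Since $w\ge0$, equation \eqref{amp} gives
\[
\Box w+\vartheta a\cdot\nabla w-\tfrac12|\nabla\phi|^2w\le-\theta S .
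\]
In the variables $(s,y)$ this implies
\[
\Box\hat w+a'\cdot\nabla\hat w-C\hat w\le-\theta\lambda^{-2}\hat S,\qquad|a'|\le C .
\]
By \eqref{phase} and $\beta(T)=1$, we have $\hat\phi=\phi(T',x)+\xi(T)y_2+o(1)$ uniformly as $\lambda\to\infty$. So there is a disc $\mathcal D$, of fixed radius at most $1/2$ and with centre in $\{|y|\le R_0-1\}$, on which $\omega(\hat\phi)=1$ for all $s$. On this disc $\hat S\ge c\lambda^{-4}$.

Let $N\in[0,1]$ be the time which a path started at $0$ spends in $\mathcal D$ before time $1$ and before leaving $\{|y|<R_0\}$. The Feynman--Kac formula gives $\hat w(0,0)\ge c\theta\lambda^{-6}\E'[N]$, where $\E'$ refers to Brownian motion with drift $a'$. Without drift we have $\E[N]\ge c$, uniformly in the position of $\mathcal D$. Girsanov's theorem and the Cauchy--Schwarz inequality give $(\E[N])^2\le C\,\E'[N^2]\le C\,\E'[N]$. This proves \eqref{seed}.

\paragraph{\emph{Step 7.}} \emph{A subsolution along the curve.}

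Now write $y=x-\mathbf x(t)$, and consider the tube $\{0\le t\le T',\ |y|\le1\}$. In the tube put $d=1-|y|^2$, $\chi=d^2$ and
\[
\underline w=\chi e^\Psi,\qquad\Psi=\lambda\eta(t)y_1+\lambda^2\big(J(t)-1\big)-\lambda^{15/8}(T+1-t).
\]
There $|x|=\lambda\xi+O(1)$ and $r\le C\lambda$, so \eqref{strip} gives
\[
a=\lambda\bar A\xi\,\mathbf e_1+O(\lambda^{3/4}),\qquad|\nabla\phi|^2=\lambda^2\beta^2\xi^2+O(\lambda^{7/4}).
\]
Let $\mathcal A=\Box+a\cdot\nabla+\frac12|\nabla\phi|^2$, the operator in \eqref{amp} without truncation. Then
\begin{align*}
e^{-\Psi}\mathcal A\underline w={}&\tfrac12\Delta\chi+\big(a+\lambda(\eta-\dot\xi)\mathbf e_1\big)\cdot\nabla\chi\\
&+\Big(\lambda^2\big[\dot J-\eta\dot\xi+\tfrac12\eta^2+\bar A\xi\eta+\tfrac12\beta^2\xi^2\big]+\lambda^{15/8}+O(\lambda^{7/4})\Big)\chi .
\end{align*}
By \eqref{action} and the definition of $J$, the square bracket vanishes and the coefficient of $\nabla\chi$ is $O(\lambda^{3/4})$. Also $\frac12\Delta\chi=4-8d$ and $|\nabla\chi|\le4d$. For large $\lambda$ we obtain
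\[
e^{-\Psi}\mathcal A\underline w\ge4-C\lambda^{3/4}d+\tfrac12\lambda^{15/8}d^2\ge0 .
\]

Since $J\le1$, we have $\Psi\le C\lambda-\lambda^{15/8}$. Thus $\underline w$ and $\nabla\underline w$ are smaller than every power of $1/\lambda$, and the truncation in \eqref{amp} is inactive on $\underline w$. So $\underline w$ is a subsolution of \eqref{amp} in the tube.

On the lateral boundary, $\underline w=0\le w$. At time $T'$ we have $\lambda^2J(T')\le C$, so \eqref{seed} gives $\underline w\le\theta\exp(C\lambda-\lambda^{15/8})\le w$. In the tube, equation \eqref{amp} is Lipschitz in $(w,\nabla w)$. Hence $w-\underline w$ is a supersolution of a linear equation with bounded coefficients, and the maximum principle gives
\[
w^\theta(0,x_0)\ge\underline w(0,x_0)=\exp\big(-\kappa\lambda^2-(T+1)\lambda^{15/8}\big)=\theta^{\kappa+o(1)} .
\]

Take $\kappa'\in(\kappa/2,\kappa)$ in \eqref{second}. The error term is then negligible, and $\varrho_\theta-\varrho_0=w^\theta(0,x_0)(\nu+o(1))$ for both signs of $\theta$. Theorem \ref{upper}(ii) supplies the matching bound $|w^\theta(0,x_0)|\le|\theta|^{\kappa-o(1)}$. This proves (iii).
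\end{proof}

\begin{remark}
Since $\kappa(KT)\to0$ as $K\to\infty$, no H\"older exponent is valid for all the games of \cite{HM} on a given horizon, even among those with bounded costs and unique equilibria for small $\theta$. By \eqref{mv}, the anomalous term in Theorem \ref{lower} comes from a shift of the \emph{expected} costs, which dominates the variance correction. With $\nu=-(1,1)/\sqrt2$, a small risk aversion lowers the certainty equivalent of both players at equilibrium, although it cannot lower it for any fixed pair of controls.
\end{remark}

\end{document}
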